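# The Price of Gaussian Components in Discrete-Time Schrödinger Bridges and Density Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture policies for Schrödinger Bridge (SB) and Density Steering (DS) problems join Gaussian components pairwise and select the pairs by a linear program. We ask how close this program can come to the true optimal cost when the components may be split arbitrarily. For random-walk dynamics in $\mathbb R^n$, any square-integrable initial law, and a nondegenerate Gaussian mixture target with weights $\beta$, the SB gap is at most $H(\beta)+\frac n2\log\log(e+L)+2n\log n+17n$. Here $L$ measures the spread of the marginals relative to the noise. The first two terms have optimal coefficients and the third has optimal order. For fixed components at growing separation $s$, the SB gap is $\frac{\bar d}2\log\log s+O(1)$, where $\bar d$ is an explicit average dimension of the sets of modes that merge. In the same setting, the normalized excess control effort of $N$-step density steering is $\frac{\bar d}2\log\min\{N,\log s\}+O(1)$. Finally, for linear time-varying systems satisfying a Gramian condition, we compute the worst-case DS gap exactly. The results concern optimal refinements and do not bound the number of components.

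## I. Introduction

Steering one Gaussian distribution to another is a tractable problem. A recent line of work uses it as a building block for Gaussian mixture models (GMMs) [1]–[5]. Every initial component is joined to every terminal component, and a transport problem on the labels decides how much mass each pair carries. In the discrete-time formulation of Rapakoulias, Liu and Tsiotras [1], this problem is a linear program. Its value is the control effort of the resulting DS policy, and it bounds the cost of the resulting SB approximation from above.

With the given components, the method can be far from optimal. Huang [6] shows that, for mismatched weights, its SB error grows linearly with the separation of the modes. The components, however, are a modeling choice. A Gaussian is a mixture of narrower Gaussians, and the same data admit many accurate fits. Without noise, shrinking the components drives the linear program to the optimal transport cost [7]. With noise, narrow terminal components are expensive, because the controller must suppress the disturbance in order to reach them.

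In this work, we determine what the best choice of components achieves. Refinement reduces the linear SB error to at most a doubly logarithmic one (Theorem 1). When separated modes must merge, no choice of components does better, and we identify the leading coefficient (Theorem 2). The reason is that a merge cuts a terminal component into cells. A Gaussian leaks only a fraction $1/s$ of its mass across a cell wall if its width is about $1/\sqrt{\log s}$ times its distance to the wall, and narrowing it that much costs $\frac12\log\log s$.

For density steering, we find the exact worst-case gap under a Gramian condition (Theorem 3). For the random walk, we also locate the crossover between the discrete-time and continuous-time regimes (Theorem 4).

## II. Preliminaries

All distributions have finite second moments, and logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\operatorname{Var}$ for the trace of the covariance. We set $\gamma=\mathcal N(0,I_n)$, and $G\sim\gamma$ is independent of all previously introduced variables.

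### A. The Bridge and Steering Problems

Let $q$ be the random walk $x_{k+1}=x_k+\sqrt\epsilon\,w_k$, with independent standard Gaussian $w_k$ and $x_0\sim\rho_0$. Put $\tau=\epsilon N$. The SB cost $J^{\rm SB}(\rho_0,\nu)$ is the minimum of $\mathrm D_{\rm KL}(p\|q)$ over processes with $x_0\sim\rho_0$ and $x_N\sim\nu$.

For density steering, consider a system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k\tag{1}$$
that is controllable over the horizon. A policy is any control sequence adapted to a filtration $(\mathcal F_k)$ such that $x_0$ is $\mathcal F_0$-measurable and $w_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Nonlinear feedback, memory and randomization are thus allowed.

The last disturbance cannot be controlled. The laws of $x_N$ and of $Y=x_N-D_{N-1}w_{N-1}$ determine each other, so we place the constraint on $Y$:
$$J^{\rm DS}(\rho_0,\nu)=\inf\Big\{\sum_{k=0}^{N-1}\mathbb E\|u_k\|^2:\ x_0\sim\rho_0,\ Y\sim\nu\Big\}.$$

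### B. Refined Mixtures

Let $J$ be either cost. For GMMs $\rho_0=\sum_i\alpha_i\mu^i$ and $\nu=\sum_j\beta_j\nu^j$, the program of [1] is
$$\mathrm{LP}(\rho_0,\nu)=\min_{\lambda\ge0}\Big\{\sum_{ij}\lambda_{ij}J(\mu^i,\nu^j):\ \sum_j\lambda_{ij}=\alpha_i,\ \sum_i\lambda_{ij}=\beta_j\Big\}.\tag{2}$$

A *Gaussian plan* for $(\rho_0,\nu)$ is a random triple $Z=(X,m,\Sigma)$, with $\Sigma\succeq0$, such that $X\sim\rho_0$ and the output $Y=m+\Sigma^{1/2}G$ has law $\nu$. Define the refined value
$$R(\rho_0,\nu)=\inf_Z\ \mathbb E\,J\big(\delta_X,\mathcal N(m,\Sigma)\big).\tag{3}$$
Mixing the component solutions shows that $J\le R$. The next result shows that $R$ is the best value that (2) can approach along increasingly accurate fits.

**Proposition 1.** *The value $R$ is lower semicontinuous in the Wasserstein distance $W_2$. It equals the infimum of $\liminf_k\mathrm{LP}(\rho_0^k,\nu^k)$ over all sequences of finite nondegenerate GMMs with $\rho_0^k\to\rho_0$ and $\nu^k\to\nu$ in $W_2$.*

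*Proof.* Each problem between two Gaussians has a jointly Gaussian optimizer. For SB, this follows from the maximum-entropy property of Gaussians. For DS, replacing $(x_0,u,w)$ by a Gaussian vector with the same first two moments preserves admissibility and cost. The feasible moments with bounded cost form a compact set, which gives attainment and lower semicontinuity of the integrand in (3). Conditioning the component optimizers on $x_0$ shows that $R\le\mathrm{LP}$.

Along a $W_2$-convergent sequence of marginals, $\mathbb E(\|X\|^2+\|m\|^2+\operatorname{tr}\Sigma)$ stays bounded. The plans are therefore tight, and every limit is a plan for the limiting marginals. Fatou's lemma gives lower semicontinuity, and hence $R\le\liminf\mathrm{LP}$.

Conversely, take $k$ independent samples from a plan of finite cost and give them equal weights. By the law of large numbers, the two mixtures converge in $W_2$ and the average cost converges. Adding $\eta I_n$ to the initial covariances, and for DS also to the terminal ones, raises the cost by $O(\eta)$ at most. For SB, use the independent coupling. For DS, correct the independent perturbations in open loop. ∎

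### C. A Common Static Functional

Let $\omega\ge0$, and let $W\sim\mathcal N(0,\omega I_n)$ be independent of everything else. If $Z$ determines $X$, put
$$\begin{aligned}C_\omega(Z,Y)&=\mathbb E\,\mathrm D_{\rm KL}\big(\mathrm{law}(Y+W\mid Z)\,\|\,\mathcal N(X,\tau I_n)\big)\\&=\frac{\mathbb E\|Y-X\|^2+n\omega}{2\tau}+\frac n2\log(2\pi\tau)-h(Y+W\mid Z).\end{aligned}\tag{4}$$
Let $S_\omega$ be the infimum of $C_\omega(X,Y)$ over couplings of $\rho_0$ and $\nu$, and let $R_\omega\ge S_\omega$ be the infimum of $C_\omega(Z,Y)$ over Gaussian plans. By the chain rule, $S_0=J^{\rm SB}$ and $R_0=R^{\rm SB}$. The case $\omega=\epsilon$ will govern density steering.

If $\nu$ is a GMM with covariances $\Sigma^j$ and $\bar\sigma^2=\max_j\|\Sigma^j\|$, then every Gaussian plan satisfies
$$\Sigma\preceq\bar\sigma^2I_n\quad\text{almost surely}.\tag{5}$$
Indeed, for a unit vector $e$ and $t>0$,
$$\mathbb E\exp\big(t\langle e,m\rangle+t^2e^{\sf T}\Sigma e/2\big)=\mathbb E\exp(t\langle e,Y\rangle)\le\exp(Ct+t^2\bar\sigma^2/2),$$
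and we may let $t\to\infty$.

We use four known facts.

- **(F1)** A log-concave density $f$ on $\mathbb R^n$ satisfies $h(f)\le n-\log\|f\|_\infty$ [8].
- **(F2)** A convex body whose uniform law has mean zero and identity covariance contains the unit ball [9].
- **(F3)** Fix the law of $U$, and let $V\sim\gamma$. The coupling that minimizes $I(U;V)-\mathbb E\langle U,V\rangle$ exists. Its conditional densities are $f_u(v)=e^{\langle u,v\rangle-a(u)-b(v)}$, with $a(U)$ and $b(V)$ integrable [10].
- **(F4)** If $\mathrm D_{\rm KL}(\mu\|\mathcal N(0,tI_n))<\infty$, there are a Brownian motion $\mathsf B$ and an adapted drift $v$ such that $\mathsf B_t+\int_0^tv_r\,dr\sim\mu$ and $\frac12\mathbb E\int_0^t\|v_r\|^2dr$ equals this divergence [11].

## III. Schrödinger Bridge for Refined Mixtures

### A. A Universal Upper Bound

For a Gaussian target, the conditional laws of the bridge are log-concave. We decompose them into boxes, fill the boxes with Gaussians, and then restore the marginals exactly.

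**Lemma 1.** *Let $V$ have a log-concave density $f$. There is a random parallelepiped $Q$ such that $V$ is uniform on $Q$ given $Q$, and*
$$I(V;Q)\le n\big(\tfrac32\log n+5\big).$$

*Proof.* Given $V$, draw $T$ uniformly from $(0,f(V))$. Given $T$, the vector $V$ is uniform on the convex set $K_T=\{f>T\}$. The density of $T$ is the volume $|K_t|$, so $\mathbb E|K_T|^{-1}\le\|f\|_\infty$. Jensen's inequality and (F1) give $\mathbb E\log|K_T|\ge h(f)-n$.

Condition on $T$, and use affine coordinates in which $K=K_T$ has mean zero and identity covariance. Then $\log|K|\le\frac n2\log(2\pi e)$. By (F2), $\operatorname{dist}(V,\partial K)\ge1-\|V\|_K$, where $\|\cdot\|_K$ is the gauge of $K$.

The maximal dyadic cubes contained in $K$ partition it up to a null set. Let $Q$ be the one containing $V$. Its parent is not contained in $K$, so the side of $Q$ is at least $(1-\|V\|_K)/(2\sqrt n)$. Since $\Pr(\|V\|_K\le r)=r^n$,
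$$-\mathbb E\log(1-\|V\|_K)=\sum_{k=1}^n\frac1k\le1+\log n.$$
Hence $\mathbb E\log(|K|/|Q|)\le n(\frac32\log n+4)$. This ratio is affine invariant, and $I(V;Q)=h(f)-\mathbb E\log|Q|$ in the original coordinates. ∎

**Lemma 2.** *Let $V\sim\gamma$, $\mathbb E\|U\|^2\le L^2$ and $I(U;V)<\infty$. Suppose that $V$ has a log-concave density given $U$. Then there is a Gaussian plan $Z=(U,m,\Sigma)$, with output $V'\sim\gamma$, such that*
$$\mathbb E\langle U,V'\rangle\ge\mathbb E\langle U,V\rangle-4\sqrt n\tag{6}$$
*and, for every independent $W\sim\mathcal N(0,K)$ with $K\succeq0$,*
$$I(Z;V'+W)\le I(U;V+W)+\frac n2\log\log(e+L)+2n\log n+11n.\tag{7}$$

*Proof.* Set
$$\Lambda=\log(e+L),\quad\sigma^2=\frac1{256n\Lambda},\quad\eta^2=e^{-\Lambda},\quad c^2=1-\eta^2,\quad\delta=e^{-3\Lambda}.$$

*Step 1: Gaussians inside a box.* Apply Lemma 1 conditionally on $U$. Write $Q=o+\Theta[-1,1]^n$, regard $(o,\Theta)$ as part of $Q$, and write $V=o+\Theta y$. Then $y$ is uniform on the cube and independent of $(U,Q)$. Put
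$$\Omega=\sigma\operatorname{diag}\Big(\frac{1-y_i^2}2\Big),\qquad M=\Theta\Omega.$$

For $|t|\le\frac12$, the map $y_i\mapsto z=y_i+t(1-y_i^2)/2$ is an increasing bijection of $[-1,1]$, with derivative $1-ty_i=(1-2tz+t^2)^{1/2}$. It therefore multiplies the uniform density by $(1-2tz+t^2)^{-1/2}$. The average of this factor over $\pm t$ is even and convex in $z$. It is thus at most its value at $z=1$, which is $1/(1-t^2)\le1+2t^2$.

Take $t=\sigma G_i$ in each coordinate, and let $F=\{\sigma\|G\|_\infty\le\frac12\}$. With $\pi=\mathrm{law}(U,V)$, we obtain the inequality of measures
$$e^{-2n\sigma^2}\Pr\big((U,V+MG)\in\cdot\,,\ F\big)\le\pi.\tag{8}$$

Let $E=\{\|V\|^2+\|\Theta\|_{\rm F}^2\le4n\Lambda\}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Since $\operatorname{Cov}(V\mid U,Q)=\Theta\Theta^{\sf T}/3$, we have $\mathbb E\|\Theta\|_{\rm F}^2\le3n$. Thus $\Pr(E^c)\le1/\Lambda$. On $E$ we have $\|M\|^2\le1/256$.

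Define $\pi_{\rm in}$ and $\pi_{\rm out}$ as the left side of (8), with $F$ replaced by $E\cap F$ and $E\setminus F$, respectively. Then
$$\pi+\pi_{\rm out}=(\pi_{\rm in}+\pi_{\rm out})+(\pi-\pi_{\rm in}).\tag{9}$$
The first term is a mixture of the measures $\delta_U\otimes\mathcal N(V,MM^{\sf T})$. The second is nonnegative by (8), and we regard it as a mixture of point masses.

*Step 2: Restoring the marginals.* Let $O$ be the kernel $v\mapsto\mathcal N(cv,\eta^2I_n)$, acting on the second coordinate. It preserves $\gamma$. Its density at $z$ relative to $\gamma$ is
$$\eta^{-n}\exp\Big(\frac{\|v\|^2}2-\frac{\|v-cz\|^2}{2\eta^2}\Big)\le\eta^{-n}e^{\|v\|^2/2}.$$
On $E\setminus F$ we have $\|G\|^2>64n\Lambda$, and therefore
$$\tfrac12\|V+MG\|^2\le4n\Lambda+\tfrac18\|G\|^2\le-4n\Lambda+\tfrac14\|G\|^2.$$
Since $\mathbb Ee^{\|G\|^2/4}=2^{n/2}$, the second marginal of $\pi_{\rm out}O$ is at most $e^{-7n\Lambda/2}2^{n/2}\gamma\le\delta\gamma$. Similarly $\Pr(F^c)\le\delta$, so its first marginal is at most $\delta\,\mathrm{law}(U)$.

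Consequently, the marginals of $\pi_1=(1-\delta)(\pi+\pi_{\rm out})O$ lie between $1-\delta$ and $1$ times those of $\pi$. Let $\pi_2$ be any coupling of the two deficits, which have equal mass, and regard it as a mixture of point masses. The measure $(\pi_1+\pi_2)O$ has exactly the marginals of $\pi$. Since $O$ maps Gaussians and point masses to Gaussians, (9) represents this measure as a Gaussian plan.

*Step 3: Correlation.* Each application of $O$ multiplies the integral of $\langle u,v\rangle$ by $c$. Under $\pi$, this integral has absolute value at most $L\sqrt n$. Under $\pi_{\rm out}$, the term containing $MG$ vanishes by symmetry, leaving at most $\delta L\sqrt n$. Under $\pi_2$, Cauchy–Schwarz also gives $\delta L\sqrt n$. The total loss is at most $(\eta^2+3\delta)L\sqrt n\le4\sqrt n$, which proves (6).

*Step 4: Information.* We have $I(Z;V'+W)=\mathbb E\,\iota(\Sigma)$, where
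$$\iota(\Sigma)=\tfrac12\log\det(I_n+K)-\tfrac12\log\det(\Sigma+K).$$
This function is decreasing. It satisfies $\iota(I_n)=0$, $\iota(\eta^2I_n)\le n\Lambda/2$ and $\iota(\Sigma)\ge-\frac12\operatorname{tr}\Sigma$.

The components arising from the first term of (9) have covariance $c^4MM^{\sf T}+(1-c^4)I_n\succeq MM^{\sf T}$. Their total weight is $(1-\delta)e^{-2n\sigma^2}\Pr(E)\ge1-2/\Lambda$. All other components have covariance at least $\eta^2I_n$. Since $\iota(MM^{\sf T})\ge0$ on $E$,
$$\mathbb E\,\iota(\Sigma)\le\mathbb E[\iota(MM^{\sf T});E]+n\le\mathbb E\,\iota(MM^{\sf T})+1.01\,n.$$

Because $\Omega\preceq I_n$, we have $\det(\Omega^2+K')\ge\det(\Omega^2)\det(I_n+K')$ for all $K'\succeq0$. Taking $K'=\Theta^{-1}K\Theta^{-\sf T}$ gives
$$\iota(MM^{\sf T})\le\iota(\Theta\Theta^{\sf T})-\log\det\Omega.$$
Direct integration gives $-\mathbb E\log\det\Omega=\frac n2\log(256n\Lambda)+(2-\log2)n$. Finally, the Gaussian maximum-entropy bound and data processing yield
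$$\mathbb E\,\iota(\Theta\Theta^{\sf T})\le I(U,Q;V+W)\le I(U;V+W)+I(Q;V\mid U).$$
Lemma 1 bounds the last term, and adding the estimates proves (7). ∎

**Theorem 1.** *Let $\rho_0$ have finite second moment. Let $\nu$ be a finite GMM with weights $\beta_j$ and covariances $\Sigma^j\succ0$, and put $L=\bar\sigma\sqrt{\operatorname{Var}\rho_0}/\tau$. Then, for every $\omega\ge0$,*
$$R_\omega-S_\omega\le\mathcal B:=H(\beta)+\frac n2\log\log(e+L)+2n\log n+17n.\tag{10}$$
*In particular, $R^{\rm SB}-J^{\rm SB}\le\mathcal B$.*

*Proof.* First let $\nu=\mathcal N(m_1,\Sigma_1)$. Write $Y=m_1+\Sigma_1^{1/2}V$ and $U=\Sigma_1^{1/2}(X-\mathbb EX)/\tau$, and replace $W$ by $\Sigma_1^{-1/2}W$. Then $\mathbb E\|U\|^2\le L^2$. Up to a constant fixed by the marginals, (4) equals $I(Z;V+W)-\mathbb E\langle U,V\rangle$.

Let $(U,V^*)$ be the coupling in (F3). The marginal constraint gives
$$b(v)=\tfrac12\|v\|^2+\log\mathbb Ee^{\langle U,v\rangle-a(U)}+\text{const},$$
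so each $f_u$ is log-concave. We claim that every other coupling $(U,V)$ with $V\sim\gamma$ satisfies
$$\mathbb E\langle U,V\rangle+h(V+W\mid U)\le\mathbb E\langle U,V^*\rangle+h(V^*+W\mid U)+2n.\tag{11}$$

For $\omega=0$, this follows from optimality. For $\omega>0$, condition on $U=u$, write $f=f_u$, and take $V$ and $V^*$ independent. Data processing gives
$$h(V+W)\le h(V+V^*+W)\le h(V+V^*)+h(V^*+W)-h(f).$$
Log-concavity gives, as in [12],
$$h(V+V^*)\le n\log2-\mathbb E\log f\Big(\frac{V+V^*}2\Big)\le n\log2-\tfrac12\mathbb E\log f(V)+\tfrac12h(f).$$
By (F1), $\mathbb E\log f(V)+h(f)\le n$. Together these bounds give
$$h(V+W)+\mathbb E\log f(V)+h(f)\le h(V^*+W)+2n.$$
The average of $\mathbb E\log f_u(V)+h(f_u)$ over $u$ is $\mathbb E\langle U,V\rangle-\mathbb E\langle U,V^*\rangle$, because the terms $a$ and $b$ cancel. This proves (11). Lemma 2, applied to $(U,V^*)$, now gives (10) for one Gaussian.

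For a mixture, take any coupling $(X,Y)$ and draw the label $\mathsf j$ of $Y$ from its posterior. Let $\rho_0^j$ be the law of $X$ given $\mathsf j=j$. Conditioning on $\mathsf j$ lowers the entropy in (4) by at most $H(\beta)$, and Gaussian plans can be mixed. Hence
$$C_\omega(X,Y)\ge\sum_j\beta_jS_\omega(\rho_0^j,\nu^j)-H(\beta),\qquad R_\omega\le\sum_j\beta_jR_\omega(\rho_0^j,\nu^j).$$
Apply the Gaussian case to each $j$. Since $\sum_j\beta_j\operatorname{Var}\rho_0^j\le\operatorname{Var}\rho_0$, Jensen's inequality completes the proof. ∎

### B. Separated Components

Fix $\tau$, positive weights, positive definite covariances, distinct points $a_i$, and distinct points $b_j$. Consider
$$\rho_0=\sum_i\alpha_i\mathcal N(sa_i,\Sigma_0^i),\qquad\nu=\sum_j\beta_j\mathcal N(sb_j,\Sigma^j).\tag{12}$$
Let $\mathcal E$ be the set of pairs $(i,j)$ used by some quadratic-cost optimal transport plan from $\sum_i\alpha_i\delta_{a_i}$ to $\sum_j\beta_j\delta_{b_j}$. Define
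$$d_j=\dim\operatorname{aff}\{a_i:(i,j)\in\mathcal E\},\qquad\bar d=\sum_j\beta_jd_j.$$
Thus $\bar d>0$ exactly when some terminal mode has two or more sources in $\mathcal E$.

**Theorem 2.** *For the mixtures (12), as $s\to\infty$ and uniformly in $\omega\in[0,\tau]$,*
$$R_\omega-S_\omega=\frac{\bar d}2\log\min\{1/\omega,\log s\}+O(1).$$
*In particular, $R^{\rm SB}-J^{\rm SB}=\frac{\bar d}2\log\log s+O(1)$.*

*Proof.* Constants below depend only on the fixed data. Write $\ell=\log\min\{1/\omega,\log s\}$.

*Step 1: The unrestricted value.* By strict complementarity in linear programming, there are $\varphi_i,\chi_j$ with $\varphi_i+\chi_j\ge\langle a_i,b_j\rangle$ and equality exactly on $\mathcal E$. There is also an optimal plan $\lambda^\circ$ that is positive exactly on $\mathcal E$. For $\kappa\in\mathbb R^{\mathcal E}$, put
$$g_i(\xi)=\max_{j:(i,j)\in\mathcal E}\big(\langle b_j,\xi\rangle+\kappa_{ij}\big),\qquad\psi_j(\zeta)=\max_{i:(i,j)\in\mathcal E}\big(\langle a_i,\zeta\rangle-\kappa_{ij}\big).$$
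With $\xi_i\sim\mathcal N(0,\Sigma_0^i)$ and $\zeta_j\sim\mathcal N(0,\Sigma^j)$, define
$$\Psi(\kappa)=\sum_i\alpha_i\mathbb Eg_i(\xi_i)+\sum_j\beta_j\mathbb E\psi_j(\zeta_j).$$

Jensen's inequality gives $\Psi(\kappa)\ge\sum_{ij}\lambda^\circ_{ij}(\max_{j'}\kappa_{ij'}-\min_{i'}\kappa_{i'j})$. The function $\Psi$ is invariant under adding a constant to $\kappa$ on a connected component of the bipartite graph $\mathcal E$, and this bound makes it coercive modulo such shifts. Fix a minimizer.

Ties in the maxima have probability zero, so stationarity reads
$$\alpha_i\Pr\big(j\text{ attains }g_i(\xi_i)\big)=\beta_j\Pr\big(i\text{ attains }\psi_j(\zeta_j)\big)=:\lambda_{ij}.$$
Draw $(\mathsf i,\mathsf j)\sim\lambda$. Then draw $\xi$ and $\zeta$ independently from the two Gaussians, conditioned on these two events. The pair $X=sa_{\mathsf i}+\xi$, $Y=sb_{\mathsf j}+\zeta$ has marginals (12), and we call it the *cut coupling*. It satisfies $\mathbb E\langle X,Y\rangle=T_s+O(1)$, where
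$$T_s=s^2\Big(\sum_i\alpha_i\varphi_i+\sum_j\beta_j\chi_j\Big)+s\Psi(\kappa).$$

For arbitrary $i,j,\xi,\zeta$, expansion gives
$$\langle sa_i+\xi,sb_j+\zeta\rangle\le s^2(\varphi_i+\chi_j)+s\big(g_i(\xi)+\psi_j(\zeta)\big)-r_{ij}(\zeta)+C(1+\|\xi\|^2+\|\zeta\|^2).\tag{13}$$
On $\mathcal E$, we take $r_{ij}(\zeta)=s(\psi_j(\zeta)-\langle a_i,\zeta\rangle+\kappa_{ij})\ge0$. Off $\mathcal E$, we take $r_{ij}=c_0s^2$ with a small $c_0>0$, and the rest of the strict slack absorbs the terms linear in $s$.

Every coupling therefore has $\mathbb E\langle X,Y\rangle\le T_s+O(1)$. It also has $h(Y+W\mid X)\le h(Y+W)=O(1)$. For the cut coupling, $h(Y+W\mid X)\ge h(\zeta\mid\mathsf i,\mathsf j)$, which is a finite constant. Thus
$$S_\omega=S^\circ+O(1),\qquad S^\circ=\frac{\mathbb E\|X\|^2+\mathbb E\|Y\|^2-2T_s}{2\tau}.\tag{14}$$

*Step 2: Upper bound on $R_\omega$.* In the cut coupling, condition on $\mathsf j=j$ and write $\zeta=(\Sigma^j)^{1/2}V$. Fix $(i_0,j)\in\mathcal E$ and set $U=s(\Sigma^j)^{1/2}(a_{\mathsf i}-a_{i_0})$. This vector lies in the $d_j$-dimensional span of the vectors $(\Sigma^j)^{1/2}(a_i-a_{i_0})$, $(i,j)\in\mathcal E$. It depends only on the projection $V_\parallel$ of $V$ onto that span. Given $U$, the law of $V_\parallel$ is a Gaussian restricted to a polyhedron, and $I(U;V_\parallel)=O(1)$.

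If $d_j>0$, apply Lemma 2 in this subspace with $L=O(s)$. Keep the orthogonal part of $V$ standard Gaussian, and draw $\xi$ independently given $(\mathsf i,\mathsf j)$. The resulting plan has $\mathbb E\langle X,Y\rangle\ge T_s-O(1)$ and
$$h(Y+W\mid Z)\ge h(Y\mid Z)\ge-\tfrac{\bar d}2\log\log s-O(1).$$
Alternatively, put $V_\parallel$ into the mean $m$. Then $\Sigma$ has $d_j$ zero eigenvalues, and $h(Y+W\mid Z)\ge\frac{\bar d}2\log\omega-O(1)$. The better of the two plans gives $R_\omega\le S^\circ+\bar d\ell/2+O(1)$.

*Step 3: Lower bound on $R_\omega$.* Take any Gaussian plan. Using fresh randomness, draw the label $\mathsf i$ from its posterior given $X$, and $\mathsf j$ from its posterior given $Y$. Let $sb_{\hat\jmath}$ be the terminal center nearest to $m$, and put $\hat\zeta=Y-sb_{\hat\jmath}$. By (5),
$$\mathbb E\|m-sb_{\hat\jmath}\|^2\le\mathbb E\|m-sb_{\mathsf j}\|^2=O(1).$$
Since $s\|b_{\hat\jmath}-b_{\mathsf j}\|\le2\|m-sb_{\mathsf j}\|$, we get $\Pr(\hat\jmath\ne\mathsf j)=O(s^{-2})$. By Cauchy–Schwarz, replacing $\mathsf j$ with $\hat\jmath$ changes $\mathbb E[s^2\chi_{\mathsf j}+s\psi_{\mathsf j}(Y-sb_{\mathsf j})]$ by $O(1)$. Hence (13) yields
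$$C_\omega(Z,Y)\ge S^\circ+\mathbb E\Big[\frac{r_{\mathsf i\hat\jmath}(\hat\zeta)}\tau-\frac12\log\det(\Sigma+\omega I_n)\Big]-O(1).\tag{15}$$

Condition on $(Z,\mathsf i)$, with $\mathsf i=i$ and $\hat\jmath=j$. Set $\varrho=C(1+\|m-sb_j\|)\ge1$, with $C$ large. We show that, for large $s$, the conditional mean of the bracket is at least $d_j\ell/2-O(\varrho)$. If $(i,j)\notin\mathcal E$, this follows from $r_{ij}=c_0s^2$ and (5).

Otherwise, choose $d_j$ indices $k$ with $(k,j)\in\mathcal E$ such that the vectors $e_k=a_k-a_i$ are linearly independent. Then
$$r_{ij}(\hat\zeta)\ge\frac sn\sum_k\big(\langle e_k,\hat\zeta\rangle-\kappa_{kj}+\kappa_{ij}\big)_+.$$
The variable in parentheses is Gaussian, with mean at least $-\varrho$ and variance $v_k^2=e_k^{\sf T}\Sigma e_k$. Write $v_k=z_k\varrho/\sqrt{\log s}$. If $z_k>2$, this variable exceeds $z_k/2$ with probability at least $\Pr(G_1>\sqrt{\log s})\ge s^{-3/4}$. For large $s$, it then contributes at least $z_k\ge\log z_k$ to the bracket.

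Now complete the $e_k$ to a basis. Hadamard's inequality and (5) give
$$\begin{aligned}\tfrac12\log\det(\Sigma+\omega I_n)&\le\tfrac12\sum_k\log(v_k^2+\omega)+O(1)\\&\le-\tfrac{d_j\ell}2+d_j\log\varrho+\sum_k\log\max\{z_k,2\}+O(1).\end{aligned}$$
This proves the conditional bound. Since $\mathbb E\varrho=O(1)$ and $\mathbb Ed_{\hat\jmath}=\bar d+O(s^{-2})$, (15) gives $R_\omega\ge S^\circ+\bar d\ell/2-O(1)$. ∎

With one terminal component and $n+1$ affinely independent initial centers, $\bar d=n$ and $L$ is of order $s$. The coefficient $n/2$ in (10) is therefore optimal.

## IV. Discrete-Time Density Steering

At a fixed horizon, the steering gap admits a bound that does not depend on the marginals. For (1), let $\Phi_k=A_{N-1}\cdots A_k$, with $\Phi_N=I_n$. Put $\bar B_k=\Phi_{k+1}B_k$ and $\bar D_k=\Phi_{k+1}D_k$. Define the Gramians
$$\mathcal G_k^-=\sum_{l\le k}\bar B_l\bar B_l^{\sf T},\qquad\mathcal G_k^+=\sum_{l>k}\bar B_l\bar B_l^{\sf T},\qquad\mathcal G=\mathcal G_k^-+\mathcal G_k^+,$$
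and let $\mathcal K=\{k\le N-2:D_k\ne0\}$.

**Theorem 3.** *Suppose that $\mathcal G$ and all $\mathcal G_k^\pm$ with $k\in\mathcal K$ are invertible. Then*
$$\sup_{\rho_0,\nu}\big(R^{\rm DS}-J^{\rm DS}\big)=\Gamma^-+\Gamma^+,\qquad\Gamma^\pm=\sum_{k\in\mathcal K}\operatorname{tr}\big(\bar D_k^{\sf T}(\mathcal G_k^\pm)^{-1}\bar D_k\big).$$
*The supremum is unchanged if it is restricted to finite nondegenerate GMMs.*

*Proof.* Write $\|\xi\|_*^2=\xi^{\sf T}\mathcal G^{-1}\xi$, which is the least value of $\sum_l\|v_l\|^2$ subject to $\sum_l\bar B_lv_l=\xi$. For a policy of finite cost, let $\xi=Y-\Phi_0x_0$. Let $\Delta_k=\mathbb E[\,\cdot\mid\mathcal F_{k+1}]-\mathbb E[\,\cdot\mid\mathcal F_k]$ for $0\le k\le N-2$. Then
$$\mathbb E[\xi\mid\mathcal F_0]=\sum_l\bar B_l\mathbb E[u_l\mid\mathcal F_0],\qquad\Delta_k\xi=\bar D_kw_k+\sum_{l>k}\bar B_l\Delta_ku_l.\tag{16}$$

Put $p_k=(\mathcal G_k^-)^{-1}\bar D_kw_k$ for $k\in\mathcal K$, and $p_k=0$ otherwise. Since $\bar D_kw_k=\sum_{l\le k}\bar B_l(\bar B_l^{\sf T}p_k)$,
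$$\|\Delta_k\xi\|_*^2\le p_k^{\sf T}\mathcal G_k^-p_k+\sum_{l>k}\|\Delta_ku_l\|^2.$$
Orthogonality of martingale increments gives
$$\mathbb E\|\xi\|_*^2\le\sum_l\mathbb E\|u_l\|^2+\Gamma^-.\tag{17}$$

Between two points, (16) must hold with $\Delta_k\xi=0$. Solving each equation with minimum norm gives
$$J^{\rm DS}(\delta_x,\delta_y)=\|y-\Phi_0x\|_*^2+\Gamma^+.\tag{18}$$
By (17) and (18), the Gaussian plan $(x_0,Y,0)$ costs at most $\Gamma^-+\Gamma^+$ more than the policy. This proves the upper bound.

For sharpness, take $x_0=0$ and $u_l=\bar B_l^{\sf T}\sum_{k<l}p_k$. This policy produces $\xi^*=\mathcal G\sum_kp_k$, with equality in (17). Approximate $\xi^*$ in $L^2$ by a finitely valued function $\xi$ of $\xi^*$. In the filtration of the noise, $\Delta_k(\xi-\xi^*)=0$ for $k\notin\mathcal K$. By (16) and the invertibility of $\mathcal G$ and $\mathcal G_k^+$, a control correction of size $O(\|\xi-\xi^*\|_{L^2})$ produces $\xi$ exactly. For $\nu=\mathrm{law}(\xi)$, we thus have
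$$J^{\rm DS}(\delta_0,\nu)\le\mathbb E\|\xi\|_*^2-\Gamma^-+o(1).$$
Since $\nu$ has finite support, every Gaussian plan has $\Sigma=0$. By (18), $R^{\rm DS}(\delta_0,\nu)=\mathbb E\|\xi\|_*^2+\Gamma^+$.

Finally, convolve both marginals with $\mathcal N(0,\eta I_n)$ and let $\eta\to0$. This raises $J^{\rm DS}$ by $O(\eta)$ at most, while $R^{\rm DS}$ is lower semicontinuous by Proposition 1. ∎

For the random walk, the results of Section III also carry over to the control effort. Dividing by $2\epsilon$ puts the effort on the scale of the SB cost.

**Theorem 4.** *Let $A_k=B_k=I_n$, $D_k=\sqrt\epsilon I_n$ and $N\ge2$. For marginals as in Theorem 1,*
$$\frac{R^{\rm DS}-J^{\rm DS}}{2\epsilon}\le\min\Big\{n\sum_{k=1}^{N-1}\frac1k,\ \ \mathcal B+2n+\frac{n\bar\sigma^2}{2\tau(N-1)}\Big\}.\tag{19}$$
*For the mixtures (12), with $\tau=\epsilon N$ fixed, as $s\to\infty$ and uniformly in $N\ge2$,*
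$$\frac{R^{\rm DS}-J^{\rm DS}}{2\epsilon}=\frac{\bar d}2\log\min\{N,\log s\}+O(1).\tag{20}$$

*Proof.* Here $\Gamma^\pm=\epsilon n\sum_{k=1}^{N-1}1/k$, so the first bound in (19) is Theorem 3.

By the chain rule and convexity, the path law of any policy has divergence at most $\sum_k\mathbb E\|u_k\|^2/(2\epsilon)$ from $q$. Data processing then gives
$$J^{\rm DS}\ge2\epsilon S_\epsilon,\qquad R^{\rm DS}\ge2\epsilon R_\epsilon.\tag{21}$$

In the other direction, we claim that
$$\frac{J^{\rm DS}(\delta_x,\mu)}{2\epsilon}\le\mathrm D_{\rm KL}\big(\mu\|\mathcal N(x,\tau I_n)\big)+\frac{\operatorname{Var}\mu}{2\tau(N-1)}.\tag{22}$$
Apply (F4) to the centered version of $\mu$, with $t=\tau-\epsilon$. Use the Brownian increments as the first $N-1$ disturbances, and apply the drift one step late:
$$u_0=0,\qquad u_{k+1}=\int_{k\epsilon}^{(k+1)\epsilon}v_r\,dr.$$
By Cauchy–Schwarz, the normalized effort is at most the divergence in (F4). If $m$ is the mean of $\mu$, adding $(m-x)/N$ to every input adds $\|m-x\|^2/(2\tau)$. Changing the reference variance from $\tau-\epsilon$ to $\tau$ then gives (22).

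For $\mu=\mathcal N(m,\Sigma)$, treat each eigendirection of $\Sigma$ separately, and compare with the divergence of $\mathcal N(m,\Sigma+\epsilon I_n)$ from $\mathcal N(x,\tau I_n)$.

- If the eigenvalue $\theta$ exceeds $\epsilon$, (22) gives an excess of at most $\frac12\log2+\theta/(2\tau(N-1))$.
- If $\theta\le\epsilon$, sample the destination in advance and use (18). The excess is at most $\frac12\big(1+\sum_{k=1}^{N-1}1/k-\log(N/2)\big)\le2$.

With (5), these estimates give
$$\frac{R^{\rm DS}}{2\epsilon}\le R_\epsilon+2n+\frac{n\bar\sigma^2}{2\tau(N-1)}.\tag{23}$$
Theorem 1, (21) and (23) complete the proof of (19).

For (20), apply (22) to the cut coupling, conditionally on $(X,\mathsf i,\mathsf j)$. This gives $J^{\rm DS}/(2\epsilon)\le S^\circ+O(1)$. By (14), (21) and (23),
$$J^{\rm DS}/(2\epsilon)=S_\epsilon+O(1),\qquad R^{\rm DS}/(2\epsilon)=R_\epsilon+O(1).$$
Theorem 2 with $\omega=\tau/N$ finishes the proof. ∎

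## V. Connections with Existing Literature

### A. Given Components vs Refined Components

The constructions in [1], [2], [4], [5] keep the given mixture representation. Continuous Gaussian mixtures are treated in [3], with the mixing laws prescribed. In (3), the mixing laws are optimized as well.

The closest work is [6]. For separated mixtures with mismatched weights, it proves that the best mixture of the given component bridges has an error linear in $s$, even after continuous-time Markovian projection. It also expands the true SB cost by cutting the components. The cut coupling and the expansion in Step 1 of Theorem 2 follow that work. The cut pieces are not Gaussian, and Theorem 2 determines the cost of replacing them by Gaussian ones.

The dyadic decomposition in Lemma 1 adapts a technique that Li and El Gamal [13] used for common information. The repair of the marginals in Lemma 2 is in the spirit of the rounding step of [14].

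### B. Program Value vs Policy Cost

For density steering, the objective in (3) is the actual effort of the randomized policy. This holds whether the label is drawn once [2] or redrawn at every step [1], since both choices give the same law of $(x_k,u_k)$. Theorems 3 and 4 therefore compare these policies with all nonlinear policies.

For the bridge, the objective is an upper bound. The mixture of component bridges has divergence at most this objective, and Markovian projection can only lower it [1]. Theorem 1 is thus also a guarantee for the projected chain. The SB lower bounds concern the linear program only, and the divergence of the projected chain may be smaller.

## VI. Examples

*Example 1 (Merging and splitting).* Let $n=1$, $\rho_0=\frac12\mathcal N(-s,1)+\frac12\mathcal N(s,1)$ and $\nu=\mathcal N(0,1)$. Here $T_s=s\sqrt{2/\pi}$, while the given components achieve only $\mathbb EXY=O(1)$. Hence
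$$\mathrm{LP}-J^{\rm SB}=\sqrt{2/\pi}\,\frac s\tau+O(1),\qquad R^{\rm SB}-J^{\rm SB}=\tfrac12\log\log s+O(1).$$
If the marginals are exchanged, the first gap remains linear. The second becomes bounded, because $\bar d=0$.

*Example 2 (The term $H(\beta)$).* Let $\rho_0=\delta_0$ and $\nu=\sum_j\beta_j\mathcal N(sb_j,I_n)$ with distinct $b_j$, so that $L=0$. By (5), every plan has $h(Y\mid Z)\le h(\gamma)$, with equality for the given components. The SB gap is therefore $h(\nu)-h(\gamma)$, which tends to $H(\beta)$ as $s\to\infty$. Since $\beta$ is arbitrary, the coefficient of $H(\beta)$ in (10) cannot be reduced.

*Example 3 (The term $n\log n$).* Let $\tau=1$ and $\nu=\gamma$. Constants in this example are absolute. Draw $\lceil e^n\rceil$ independent points $a_i\sim\gamma$, and put $\psi(y)=\max_i\langle a_i,y\rangle$. The maximum of $\lceil e^n\rceil$ independent standard normals has mean $t$ of order $\sqrt n$ and variance $O(1/n)$ [15]. We can therefore fix the points so that, for $Y\sim\gamma$,
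$$\max_i\|a_i\|\le C\sqrt n,\qquad\mathbb E\big(\psi(Y)-t\|Y\|\big)^2\le C.$$
Let $\rho_0$ be the law of $na_i$ at the index attaining $\psi(Y)$. Then $L\le Cn^{3/2}$.

For any coupling, write $X=na_{\mathsf i}$ and $r=\mathbb E[\psi(Y)-\langle a_{\mathsf i},Y\rangle]\ge0$. Up to a fixed additive constant, $C_0(Z,Y)=nr+I(Z;Y)$. The coupling that defines $\rho_0$ makes this expression at most $n+1$.

For a Gaussian plan, consider
$$P=\frac{t(n+\|Y\|^2)}{2\sqrt n}-\langle a_{\mathsf i},Y\rangle=t\|Y\|-\langle a_{\mathsf i},Y\rangle+\frac{t(\|Y\|-\sqrt n)^2}{2\sqrt n}.$$
The second form gives $\mathbb E|P|\le r+C$. Given $Z$, the first form is a quadratic polynomial in $G$ with variance at least $t^2\|\Sigma\|_{\rm F}^2/(2n)$. The $L^1$ and $L^2$ norms of quadratic Gaussian polynomials are equivalent, with absolute constants [16]. Thus $\mathbb E\|\Sigma\|_{\rm F}\le C(1+r)$.

Since $\det\Sigma\le(\|\Sigma\|_{\rm F}/\sqrt n)^n$, Jensen's inequality gives
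$$I(Z;Y)=-\tfrac12\mathbb E\log\det\Sigma\ge\tfrac n4\log n-Cn-\tfrac n2r.$$
Therefore $R^{\rm SB}-J^{\rm SB}\ge\frac n4\log n-Cn$, although $H(\beta)=0$ and $\log\log(e+L)=O(\log\log n)$.

## VII. Conclusions

We determined how well the Gaussian mixture linear program can perform when its components are free. For the random-walk bridge with a nondegenerate GMM target, the gap is at most doubly logarithmic in the spread-to-noise ratio, and this order is attained whenever separated modes merge. For random-walk density steering between separated mixtures, the same law governs the excess effort until it saturates at order $\log N$. For linear systems satisfying the Gramian condition, the worst-case gap is $\Gamma^-+\Gamma^+$.

The refinements in the upper bounds are built from optimal or nearly optimal couplings, and they may use a continuum of components to match the marginals exactly. Computing small refinements with comparable guarantees remains open.

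## References

[1] G. Rapakoulias, F. Liu, and P. Tsiotras, "Schrödinger bridges and density steering problems for Gaussian mixtures models in discrete-time," arXiv:2604.01144, 2026.

[2] I. Balci and E. Bakolas, "Density steering of Gaussian mixture models for discrete-time linear systems," *American Control Conference*, 2024.

[3] G. Rapakoulias, A. R. Pedram, F. Liu, L. Zhu, and P. Tsiotras, "Go with the flow: Fast diffusion for Gaussian mixture models," *NeurIPS*, 2025.

[4] S. Ganguly, G. Rapakoulias, and P. Tsiotras, "Lifted Schrödinger bridges for Gaussian mixture endpoints: Projection gaps and path-space obstructions," arXiv:2605.24795, 2026.

[5] P. Del Moral, A. Jasra, and K. Zhao, "On bridging mixture distributions," arXiv:2608.13383, 2026.

[6] H. Huang, "When are lifted Schrödinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds," arXiv:2612.19588, 2026.

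[7] J. Delon and A. Desolneux, "A Wasserstein-type distance in the space of Gaussian mixture models," *SIAM J. Imaging Sci.*, vol. 13, 2020.

[8] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

[10] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2021.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013. The drift is due to H. Föllmer.

[12] T. M. Cover and Z. Zhang, "On the maximum entropy of the sum of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[13] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

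[14] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

[15] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
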